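# A Short Proof of the Performance Bounds for Joint Sensor and Actuator Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the joint scheduling theorem and the separation principle of Siami and Jadbabaie. Consider a minimal linear system with $n$ states, $m$ actuators and $p$ sensors, a horizon $t\ge n$, and average budgets of $d_{\rm a}>1$ actuators and $d_{\rm s}>1$ sensors per step. We construct a weighted schedule deterministically, with their approximation factor and their bound of $O((pd_{\rm s}+md_{\rm a})(tn)^2)$ exact arithmetic operations. The original argument imports a sparsification theorem proved with moving barriers. We prove that theorem directly, by preserving the signs of one polynomial at two fixed points. The guarantees for the Gramians and the Hankel singular values hold in every realization. The joint matrix inequality holds in the normalized coordinates used in the original separation proof, and we show that in arbitrary coordinates it can fail for every schedule.

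**Keywords:** sensor and actuator scheduling; separation principle; spectral sparsification; real-rooted polynomials.

## 1. Introduction

A large dynamical network may have many more sensors and actuators than can be operated at once. One would like to use a few at each time step and still retain the performance of the full set. The scheduling question goes back at least to Athans (1972). For a fixed selection, even finding the fewest inputs that give controllability is NP-hard (Olshevsky, 2014).

Time-varying weighted selections are more tractable. Siami, Olshevsky and Jadbabaie (2018) used spectral sparsification to approximate the controllability Gramian with a constant average number of active actuators. Siami and Jadbabaie (2020), cited below as SJ, extended this to joint sensor and actuator (S/A) schedules and showed that the two schedules can be designed separately. The difficult step in their proof is the theorem of Batson, Spielman and Srivastava (2012), cited below as BSS, which they take from Boutsidis, Drineas and Magdon-Ismail (2014).

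Sparsifiers of linear size now have many constructions. They come from regret minimization (Allen-Zhu, Liao and Orecchia, 2015), partial coloring (Reis and Rothvoss, 2020, 2026; Lau, Wang and Zhou, 2025; Vaughn, 2026), and variational arguments (Friedland, 2026). These have larger or unspecified constants, so they do not give the approximation factor of SJ. The proofs known to us that do give it use the barrier method; Chkifa, Dolbeault, Krieg and Ullrich (2026) have a streamlined version. That method needs two potentials, an update estimate and an averaging estimate for each, and a tuned choice of barrier speeds and starting points.

In this paper we fix the target interval at the outset and keep the roots of a single polynomial inside it. Each step adds one weighted vector. The *weight* is chosen so that the value of the polynomial at the right endpoint does not change. The *vector* is chosen so that the sign at the left endpoint does not change. By continuity, no root can leave. The step needs no estimate, and the approximation factor comes from one triangle inequality for the initial polynomial.

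Several ingredients are borrowed. BSS motivate their theorem by a heuristic involving the operator $1-d/dx$ and Laguerre polynomials. Marcus, Spielman and Srivastava (2014, 2017) made this heuristic rigorous for one root at a time, and used the polynomials below to prove restricted invertibility theorems. Following roots along a segment of real-rooted polynomials is a standard device (Fell, 1980), and the recurrence in Lemma 3 is classical. What is new, to our knowledge, is the choice of weights in Lemma 2, which controls both ends of the spectrum at once.

Sections 3 and 5 contain the whole proof. Section 6 shows why the joint matrix inequality needs normalized coordinates. The appendix gives an independent and still shorter argument for existence alone, without an operation count.

## 2. Preliminaries and Definitions

### 2.1 Mathematical Notations

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write
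$$Y\approx_\epsilon X\qquad\text{for}\qquad {\rm e}^{-\epsilon}X\preceq Y\preceq {\rm e}^{\epsilon}X .$$
For a symmetric $M\in\mathbb R^{n\times n}$, let $\chi_M(x)=\det(xI-M)$. The adjugate is denoted by $\operatorname{adj}$. The operator
$$Df=f-f'$$
preserves the leading term of a polynomial. By *real-rooted* we always mean monic of degree $n$ with $n$ real roots. The ordered roots of such a polynomial depend continuously on its coefficients.

An *operation* is an exact arithmetic operation, comparison or square root on real numbers.

### 2.2 Linear Systems, Gramian and Hankel Matrices

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k), \tag{1}$$
where $A\in\mathbb R^{n\times n}$, the matrix $B$ has columns $b_1,\dots,b_m$, and $C$ has rows $c_1,\dots,c_p$.

**Assumption 1.** The realization (1) is minimal, and the horizon satisfies $t\ge n$.

The controllability and observability Gramians
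$$\mathcal P=\sum_{k=0}^{t-1}A^kBB^\top(A^k)^\top,\qquad \mathcal Q=\sum_{k=0}^{t-1}(A^k)^\top C^\top CA^k$$
are then positive definite. The nonzero singular values of the time-$t$ Hankel matrix are $\sqrt{\lambda_i(\mathcal P\mathcal Q)}$, where $\lambda_i$ is the $i$-th largest eigenvalue.

A change of state $x=T\tilde x$ replaces $\mathcal P$ by $T^{-1}\mathcal PT^{-\top}$ and $\mathcal Q$ by $T^\top\mathcal QT$. It leaves the Hankel singular values unchanged. Coordinates are *input-normal* if $\mathcal P=I$. Taking $T=\mathcal P^{1/2}$ always produces such coordinates.

### 2.3 Hankel-based Performance Metrics

Following SJ, we call a nonnegative function $\rho$ of positive definite matrices *systemic* if it is monotone for $\preceq$ and $\rho(\lambda X)=\lambda\rho(X)$ for $\lambda>1$. It is evaluated at $\mathcal Q^{1/2}\mathcal P\mathcal Q^{1/2}$. For example, $\rho=\lambda_1$ gives the squared Hankel norm. If $Y\approx_\epsilon X$, then
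$${\rm e}^{-\epsilon}\rho(X)\le\rho(Y)\le {\rm e}^{\epsilon}\rho(X). \tag{2}$$

## 3. Matrix Reconstruction and Sparsification

The following is the BSS theorem, stated for a budget that need not be an integer.

**Theorem 1.** *Let $u_1,\dots,u_N\in\mathbb R^n$ satisfy $X=\sum_iu_iu_i^\top\succ0$, and let $K>n$. In $O(KNn^2)$ operations, Algorithm 1 computes weights $\omega_i\ge0$, at most $K$ of them nonzero, such that*
$$\sum_i\omega_iu_iu_i^\top\approx_\epsilon X,\qquad \epsilon=2\tanh^{-1}\sqrt{n/K}.$$

The algorithm builds a matrix $M$ one term at a time. When $j$ terms remain to be chosen, it keeps all roots of $D^j\chi_M$ in a fixed interval $(\alpha,\beta)$. At $j=0$ these roots are the eigenvalues of $M$.

> **Algorithm 1.** $\operatorname{Sparsify}(u_1,\dots,u_N;K)$
>
> 1. Discard any zero vectors. Compute a Cholesky factorization $X=TT^\top$ and put $v_i=T^{-1}u_i$, so that $\sum_iv_iv_i^\top=I$.
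> 2. Put $\kappa=\lfloor K\rfloor$, $\theta=\sqrt{n/K}$, $\alpha=\kappa(1-\theta)^2$ and $\beta=\kappa(1+\theta)^2$. Start with $M=0$ and $\omega=0$.
> 3. For $j=\kappa-1,\dots,0$:
>    - Evaluate the polynomials $r_i=D^j\big(v_i^\top\operatorname{adj}(xI-M)v_i\big)$ at $\alpha$ and $\beta$.
>    - Choose $i$ maximizing $(-1)^{n-1}r_i(\alpha)/r_i(\beta)$, and put $w_i=\sum_lr_l(\beta)/r_i(\beta)$.
>    - Add $w_iv_iv_i^\top$ to $M$, and add $w_i$ to $\omega_i$.
> 4. Return $\omega/\sqrt{\alpha\beta}$.

The first lemma shows that applying $D$ amounts to a rank-one update.

**Lemma 1.** *Let $M$ be symmetric and $W\succeq0$. The polynomial*
$$g_W=\chi_M-\operatorname{tr}\big(W\operatorname{adj}(xI-M)\big)$$
*equals $\chi_{M+zz^\top}$ for some $z\in\mathbb R^n$. Moreover, $g_{vv^\top}=\chi_{M+vv^\top}$ and $g_I=D\chi_M$. Consequently $D$ preserves real-rootedness, and it decreases neither the smallest nor the largest root.*

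*Proof.* The matrix determinant lemma gives $\chi_{M+zz^\top}=\chi_M-z^\top\operatorname{adj}(xI-M)z$. In an orthonormal eigenbasis of $M$ the adjugate is diagonal, so we may take $z_k=\sqrt{W_{kk}}$ in that basis. The trace of the adjugate is $\chi_M'$, which gives $g_I=D\chi_M$. Finally, every real-rooted polynomial is some $\chi_M$, and $M+zz^\top\succeq M$. ∎

The second lemma is the main step.

**Lemma 2.** *Let $v_i$ be nonzero vectors with $\sum_iv_iv_i^\top=I$, let $M$ be symmetric, and let $j\ge0$. Suppose that all roots of $D^{j+1}\chi_M$ lie in an interval $(\alpha,\beta)$. Then every $r_i(\beta)$ in Step 3 is positive. For the index and weight chosen there, all roots of $D^j\chi_{M+w_iv_iv_i^\top}$ lie in $(\alpha,\beta)$.*

*Proof.* For $W\succeq0$ put $f_W=D^jg_W$. This polynomial is affine in $W$, and it is real-rooted by Lemma 1. For $w\ge0$ we have
$$f_{wv_iv_i^\top}=f_0-wr_i=D^j\chi_{M+wv_iv_i^\top},\qquad f_I=f_0-\sum_ir_i=Df_0=D^{j+1}\chi_M .$$

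*The weight.* The roots of $f_0$ lie below $\beta$, because those of $Df_0$ do. In particular $f_0(\beta)>0$. The leading term of $r_i$ is $\|v_i\|^2x^{n-1}$, so the sum of the roots of $f_0-wr_i$ tends to $+\infty$ with $w$. Some root therefore passes through $\beta$, which means $f_0(\beta)=wr_i(\beta)$ for some $w>0$. Hence $r_i(\beta)>0$.

For every $i$, put $w_i=\sum_lr_l(\beta)/r_i(\beta)>0$ and $h_i=f_0-w_ir_i$. Then
$$h_i(\beta)=f_I(\beta),\qquad \sum_i\frac1{w_i}=1,\qquad \sum_i\frac{h_i}{w_i}=f_I. \tag{3}$$

*The index.* The roots of $f_I$ lie in $(\alpha,\beta)$, so $f_I$ satisfies
$$(-1)^nf(\alpha)>0,\qquad f(\beta)>0. \tag{4}$$
By (3), every $h_i$ satisfies the second inequality. Also $f_I$ is an average of the $h_i$, so an $h_i$ maximizing $(-1)^nh_i(\alpha)$ satisfies the first. This is the choice made in Step 3, since $w_i$ is a fixed positive multiple of $1/r_i(\beta)$.

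*The roots.* Move $W$ along the segment from $I$ to $w_iv_iv_i^\top$. Then $f_W$ moves from $f_I$ to $h_i$ and stays real-rooted. The linear inequalities (4) hold at both ends, so they hold throughout. No root ever meets $\alpha$ or $\beta$, and by continuity all roots of $h_i$ lie in $(\alpha,\beta)$. ∎

It remains to locate the roots of the initial polynomial $D^\kappa x^n$, which is a Laguerre polynomial up to a constant factor.

**Lemma 3.** *Every root $x$ of $D^\kappa x^n$ is nonnegative and satisfies $|\sqrt x-\sqrt\kappa|\le\sqrt{n-1}$.*

*Proof.* The roots are real and nonnegative by Lemma 1. The polynomials $\phi_k=D^\kappa x^k$ have the generating function $G=\sum_k\phi_ky^k/k!=(1-y)^\kappa{\rm e}^{xy}$. Comparing coefficients in $(1-y)\,\partial_yG=(x-\kappa-xy)G$ gives
$$\phi_{k+1}=(x+k-\kappa)\phi_k-kx\,\phi_{k-1},\qquad \phi_0=1,\quad\phi_{-1}=0. \tag{5}$$
Let $S\in\mathbb R^{n\times n}$ have subdiagonal $\sqrt1,\dots,\sqrt{n-1}$ and zeros elsewhere. For $x\ge0$, the matrix
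$$(\sqrt x\,I+S)(\sqrt x\,I+S)^\top-\kappa I$$
is tridiagonal, with diagonal entries $x+k-\kappa$ for $0\le k<n$ and off-diagonal entries $\sqrt{kx}$ for $1\le k<n$. Its leading principal minors obey (5), so its determinant is $\phi_n(x)$. At a root of $\phi_n$, the number $\sqrt\kappa$ is thus a singular value of $\sqrt x\,I+S$. By the triangle inequality it is within $\|S\|=\sqrt{n-1}$ of $\sqrt x$. ∎

*Proof of Theorem 1.* Since $\kappa\ge n$, we have $(n-1)K\le(n-1)(\kappa+1)<n\kappa$, that is, $\sqrt{n-1}<\theta\sqrt\kappa$. By Lemma 3, all roots of $D^\kappa\chi_0=D^\kappa x^n$ lie in $(\alpha,\beta)$. Applying Lemma 2 in each of the $\kappa$ rounds shows that the final matrix satisfies $\alpha I\prec M\prec\beta I$. Since
$$\sqrt{\beta/\alpha}=\frac{1+\theta}{1-\theta}={\rm e}^\epsilon,$$
we get $M/\sqrt{\alpha\beta}\approx_\epsilon I$. Multiplying by $T$ on the left and $T^\top$ on the right gives the stated approximation, with at most $\kappa$ nonzero weights.

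To count operations, write $\chi_M=\sum_k\mu_kx^k$. By the Cayley–Hamilton theorem, $\operatorname{adj}(xI-M)=\sum_{k+l<n}\mu_{k+l+1}x^kM^l$. Thus
$$r_i(x)=v_i^\top R(x)v_i,\qquad R(x)=\sum_{k+l<n}\mu_{k+l+1}\,(D^jx^k)\,M^l .$$
The values of $D^jx^k$ at $\alpha$ and $\beta$ come from (5), with $j$ in place of $\kappa$. Householder reduction of $M$ to tridiagonal form takes $O(n^3)$ operations. In that form, $\chi_M$ costs $O(n^2)$ by the recurrence for principal minors, and $R(\alpha)$ and $R(\beta)$ cost $O(n^3)$ by Horner's rule. The $2N$ quadratic forms cost $O(Nn^2)$. As $N\ge n$, each round costs $O(Nn^2)$, and so does Step 1. ∎

**Remark 1.** Lemma 2 applies to any open interval containing the roots of $D^\kappa x^n$, so the spectrum can be confined to any such interval. The explicit bounds $(\sqrt\kappa\pm\sqrt{n-1})^2$ were already obtained with barriers by Chkifa et al. (2026).

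## 4. The Joint Sparse S/A Scheduling Problem

A *weighted schedule* consists of scalings $\mathfrak a_i(k)\ge0$ and $\mathfrak s_i(k)\ge0$ for $0\le k<t$. At time $k$ it replaces $b_i$ by $\mathfrak a_i(k)b_i$ and $c_i$ by $\mathfrak s_i(k)c_i$. With the indexing of SJ, the scheduled Gramians are
$$\mathcal P_s=\sum_{k,i}\mathfrak a_i^2(k)\,(A^{t-k-1}b_i)(A^{t-k-1}b_i)^\top,\qquad
\mathcal Q_s=\sum_{k,i}\mathfrak s_i^2(k)\,(c_iA^{t-k-1})^\top(c_iA^{t-k-1}). \tag{6}$$
If the output at time $k$ is instead paired with $c_iA^k$, one simply reverses the sensor schedule in time.

The problem is to keep the Hankel-based metrics close to those of (1) while meeting the average budgets
$$\operatorname{card}\{(i,k):\mathfrak s_i(k)>0\}\le d_{\rm s}t,\qquad \operatorname{card}\{(i,k):\mathfrak a_i(k)>0\}\le d_{\rm a}t. \tag{7}$$

## 5. A Weighted Joint Sparse S/A Schedule

**Definition 1.** An *$(\epsilon,d_{\rm s})$-sensor schedule* meets the first budget in (7) and has $\mathcal Q_s\approx_\epsilon\mathcal Q$.

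**Definition 2.** An *$(\epsilon,d_{\rm a})$-actuator schedule* meets the second budget in (7) and has $\mathcal P_s\approx_\epsilon\mathcal P$.

The scheduled Gramians transform under a change of state exactly as the full ones do. These two definitions therefore do not depend on coordinates.

**Definition 3.** An *$(\epsilon,d_{\rm s},d_{\rm a})$-joint S/A schedule* meets both budgets and satisfies, in input-normal coordinates of (1),
$$\mathcal Q_s^{1/2}\mathcal P_s\mathcal Q_s^{1/2}\approx_\epsilon\mathcal Q^{1/2}\mathcal P\mathcal Q^{1/2}. \tag{8}$$

By the min–max principle, (8) implies
$${\rm e}^{-\epsilon}\lambda_i(\mathcal P\mathcal Q)\le\lambda_i(\mathcal P_s\mathcal Q_s)\le{\rm e}^{\epsilon}\lambda_i(\mathcal P\mathcal Q),\qquad i=1,\dots,n. \tag{9}$$
These eigenvalues are invariant under changes of state, so this bound on the squared Hankel singular values holds in every realization. By (2), every systemic metric is preserved within ${\rm e}^{\pm\epsilon}$ in input-normal coordinates. The same holds in all coordinates when the metric depends only on eigenvalues.

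**Remark 2.** SJ state (8) without naming the coordinates, but their proof of the separation principle derives it after setting $\mathcal P=I$. We make this normalization explicit. It places no restriction on the system, and it cannot be dropped: Example 2 gives a realization in which no schedule within the budgets satisfies (8).

### Construction Results

> **Algorithm 2.** Joint schedule
>
> 1. Apply Algorithm 1 to the $mt$ vectors $A^{t-k-1}b_i$ with $K=d_{\rm a}t$. Let the $\mathfrak a_i(k)$ be the square roots of the weights.
> 2. Apply Algorithm 1 to the $pt$ vectors $(c_iA^{t-k-1})^\top$ with $K=d_{\rm s}t$. Let the $\mathfrak s_i(k)$ be the square roots of the weights.

The next result is Theorem 2 of SJ, with this algorithm in place of theirs.

**Theorem 2.** *Let Assumption 1 hold, let $d_{\rm s},d_{\rm a}>1$, and put*
$$\epsilon_{\rm s}=2\tanh^{-1}\sqrt{\frac n{d_{\rm s}t}},\qquad \epsilon_{\rm a}=2\tanh^{-1}\sqrt{\frac n{d_{\rm a}t}}.$$
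*Algorithm 2 deterministically constructs an $(\epsilon_{\rm s}+\epsilon_{\rm a},d_{\rm s},d_{\rm a})$-joint S/A schedule, in the sense of Definition 3, in $O\big((pd_{\rm s}+md_{\rm a})(tn)^2\big)$ operations. The schedule also satisfies $\mathcal Q_s\approx_{\epsilon_{\rm s}}\mathcal Q$ and $\mathcal P_s\approx_{\epsilon_{\rm a}}\mathcal P$.*

*Proof.* The outer products of the two families sum to $\mathcal P\succ0$ and $\mathcal Q\succ0$, and both values of $K$ exceed $n$. Theorem 1 and (6) give the budgets (7) and the two Gramian approximations. Theorem 3 below turns these into (8).

Forming the vectors costs $O((m+p)tn^2)$. The two calls cost $O(d_{\rm a}t\cdot mt\cdot n^2)$ and $O(d_{\rm s}t\cdot pt\cdot n^2)$. ∎

### The separation principle

The statement and the normalization in its proof are due to SJ (Theorem 3).

**Theorem 3.** *Under Assumption 1, any $(\epsilon_1,d_{\rm s})$-sensor schedule together with any $(\epsilon_2,d_{\rm a})$-actuator schedule is an $(\epsilon_1+\epsilon_2,d_{\rm s},d_{\rm a})$-joint S/A schedule in the sense of Definition 3.*

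*Proof.* In input-normal coordinates we have $\mathcal P_s\approx_{\epsilon_2}I$. Hence
$$\mathcal Q_s^{1/2}\mathcal P_s\mathcal Q_s^{1/2}\;\approx_{\epsilon_2}\;\mathcal Q_s\;\approx_{\epsilon_1}\;\mathcal Q\;=\;\mathcal Q^{1/2}\mathcal P\mathcal Q^{1/2},$$
and the two errors add. ∎

## 6. Examples

**Example 1 (two rounds by hand).** Let $n=\kappa=2$, and let $v_1,v_2,v_3$ have squared length $2/3$ and directions $0^\circ,60^\circ,120^\circ$. The initial polynomial is $D^2x^2=x^2-4x+2$, with roots $2\pm\sqrt2$. We apply Lemma 2 with $(\alpha,\beta)=(1/2,4)$.

At $j=1$ all the $r_i$ coincide, so we may add $v_1$ with weight $3$. This gives $M=\operatorname{diag}(2,0)$. At $j=0$ we have $r_1=\frac23x$ and $r_2=r_3=\frac23x-1$. The rule adds $v_2$ with weight $18/5$, which gives
$$\chi_M=x^2-\tfrac{22}5x+\tfrac{18}5 .$$
The value at $\beta=4$ is still $2$, and the roots are approximately $1.09$ and $3.31$.

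**Example 2 (the coordinates in (8) matter).** Take $n=t=4$, $A=0$, $d_{\rm s}=5/4$ and any $d_{\rm a}$. Let $C$ have the six rows $(e_1\pm e_j)^\top$ and let $B$ have the six columns $e_1\pm\delta e_j$, where $j=2,3,4$, the $e_j$ are the standard basis vectors, and $0<\delta\le1/2$. The system is minimal, with
$$\mathcal Q=\operatorname{diag}(6,2,2,2),\qquad \mathcal P=\operatorname{diag}(6,2\delta^2,2\delta^2,2\delta^2).$$
Fix any $\epsilon$. We claim that for all small $\delta$, no schedule within the budgets satisfies (8) in these coordinates.

Suppose that such schedules exist along a sequence $\delta\to0$. Only $k=t-1$ contributes to (6). Thus $\mathcal Q_s=\sum_i\xi_ic_i^\top c_i$ and $\mathcal P_s=\sum_l\eta_lb_lb_l^\top$ with nonnegative weights, and at most five $\xi_i$ are nonzero. Scaling $\xi$ and $\eta$ reciprocally does not affect (8), so assume $\sum_i\xi_i=1$.

Since $c_ib_l\ge1/2$, we have $\operatorname{tr}(\mathcal P_s\mathcal Q_s)\ge\frac14\sum_l\eta_l$. The upper bound in (8) then gives $\sum_l\eta_l\le\Gamma$, with $\Gamma$ independent of $\delta$. Hence $\mathcal P_s\preceq\Gamma\mathcal P$. Taking determinants in the lower bound gives $\det\mathcal Q_s\ge({\rm e}^{\epsilon}\Gamma)^{-4}\det\mathcal Q$.

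Pass to a subsequence on which the weights converge. Then $\mathcal Q_s\to\mathcal Q_*\succ0$, where $\mathcal Q_*$ uses at most five rows, and $\mathcal P_s\to\eta_*e_1e_1^\top$. In the limit, (8) reads
$$\eta_*\,\mathcal Q_*^{1/2}e_1e_1^\top\mathcal Q_*^{1/2}\approx_\epsilon36\,e_1e_1^\top .$$
So $e_1$ is an eigenvector of $\mathcal Q_*$, and $(\mathcal Q_*)_{1j}=0$ for $j=2,3,4$. The two rows $(e_1\pm e_j)^\top$ therefore have equal weights. These weights are positive because $(\mathcal Q_*)_{jj}>0$. All six rows are used, which is a contradiction.

## 7. Concluding Remarks

We have recovered the budgets, the approximation factor and the operation count of the joint scheduling theorem without citing a sparsification result. The argument uses rank-one updates of a determinant, continuity of roots, and the norm of a weighted shift. The separation principle then takes one line in input-normal coordinates. As in SJ, the operation count refers to exact arithmetic, and we have not analyzed rounding errors.

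## Appendix. Existence without an Algorithm

If the operation count is not required, Theorem 1 follows from a single maximization. Nothing above depends on this argument. The closest earlier work known to us is Friedland (2026), who optimizes a two-sided log-determinant with a quadratic penalty and then iterates, obtaining a larger constant. Determinants also serve as potentials in Reis and Rothvoss (2026), and changing one weight at a time is familiar from optimal design (Fedorov, 1972). Here we charge a fixed price for each nonzero weight.

**Proposition 1.** *Let $v_i\in\mathbb R^n$ be nonzero with $\sum_iv_iv_i^\top=I$. Let $0<\theta<1$ and $\gamma=(1+\theta)/(1-\theta)$. There is a vector $w\ge0$ with at most $n/\theta^2$ nonzero entries such that $M=\sum_iw_iv_iv_i^\top$ satisfies $\gamma^{-1}I\prec M\prec\gamma I$.*

*Proof.* Put $L=M-\gamma^{-1}I$ and $U=\gamma I-M$, and let $\|w\|_0$ count the nonzero entries of $w$. Maximize
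$$F(w)=(1-\theta^2)^{\|w\|_0}\det L\,\det U$$
over the compact set where $w\ge0$ and $L,U\succeq0$. The function is upper semicontinuous and is positive at $w=(1,\dots,1)$. So a maximizer exists, and it has $L,U\succ0$.

Put $\ell_i=v_i^\top L^{-1}v_i$ and $q_i=v_i^\top U^{-1}v_i$. Adding $\tau\ge-w_i$ to $w_i$ multiplies $\det L\det U$ by $(1+\tau\ell_i)(1-\tau q_i)$. The change is feasible whenever both factors are positive. Maximality has two consequences.

1. *Every $i$ has $\ell_i\le\gamma q_i$.* Otherwise $\tau=(\ell_i-q_i)/(2\ell_iq_i)$ gives the factor $(\ell_i+q_i)^2/(4\ell_iq_i)>1/(1-\theta^2)$, and $F$ increases.
2. *If $w_i>0$, then $\ell_i=q_i$ and $w_i\ell_i\ge\theta$.* The equality follows by differentiating at $\tau=0$. If $w_i\ell_i<\theta$, then $\tau=-w_i$ removes an entry with the factor $1-w_i^2\ell_i^2>1-\theta^2$, and $F$ increases.

By the second fact, $Z=\operatorname{tr}(ML^{-1})=\operatorname{tr}(MU^{-1})$ is at least $\theta\|w\|_0$. Summing the first fact over $i$ and using $M=L+\gamma^{-1}I=\gamma I-U$ gives
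$$\gamma(Z-n)=\operatorname{tr}L^{-1}\le\gamma\operatorname{tr}U^{-1}=Z+n.$$
Hence $Z\le n(\gamma+1)/(\gamma-1)=n/\theta$, and so $\|w\|_0\le n/\theta^2$. ∎
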